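# Approximation of Symmetric Convex Bodies Using Linear Images of Bounded Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded (budgeted) uncertainty set approximates an ellipsoid in $\mathbb R^n$ best when its budget is $\Gamma=\sqrt n$. We ask which budget is best when the ellipsoid is replaced by an arbitrary centrally symmetric convex body. The budget is fixed in advance, and a linear image of the bounded uncertainty set is then fitted to the body.

Up to logarithmic factors, the best budget is $n^{4/7}$, and its worst-case approximation ratio is also $n^{4/7}$. The best previous guarantee for any budget was $O(n^{2/3})$. For all $\Gamma\le n^{5/8}$, we show that the worst-case ratio is $\max\{\Gamma,n^{2/3}\Gamma^{-1/6}\}$, and for larger budgets that it is at least $n^{7/12}$, again up to logarithmic factors. If the axes of the set must stay orthogonal, no fixed budget achieves an exponent below $2/3$.

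**Keywords** Robust optimization; Bounded uncertainty sets; Approximation; Banach–Mazur distance.

## 1 Introduction

The bounded uncertainty set of Bertsimas and Sim [2] is the intersection of a box and a cross-polytope, whose relative size is set by a budget $\Gamma$. Its robust counterparts are small linear programs, which makes it an attractive substitute for more complicated uncertainty sets. Extending [1], Chassein [3] fitted rotated bounded uncertainty sets to ellipsoids. He showed that the best ratio has order $n^{1/4}$ and is attained at $\Gamma=\sqrt n$. Fairbrother, Goerigk, and Zeng [4] fit axis-parallel sets to non-negative scenario data, using domination in place of containment.

An ellipsoid is often itself only a substitute for the true uncertainty set $K$. For symmetric $K$, John's theorem [10] bounds the loss of this first step by $\sqrt n$, so the two steps together lose $O(n^{3/4})$. Fitting directly to $K$ is a classical problem for the extreme budgets $\Gamma=1$ and $\Gamma=n$, where the ratio is the Banach–Mazur distance to the cross-polytope or the cube. Friedland, Naor, and Youssef [7] recently bounded this distance by $O(n^{2/3})$. Lower bounds were given by Szarek [14], Tikhomirov [15], and, with exponent $5/8$, by Friedland [6] and independently Hmadi (see [7]). We know of no study of the intermediate budgets.

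### 1.1 Contribution

Let $\rho_n(\Gamma)$ be the worst-case ratio with which linear images of a bounded uncertainty set of budget $\Gamma$ approximate symmetric convex bodies in $\mathbb R^n$. We prove the following, up to logarithmic factors.

| Budget | $\rho_n(\Gamma)$ |
|---|---|
| $1\le\Gamma\le n^{4/7}$ | $n^{2/3}\Gamma^{-1/6}$ |
| $n^{4/7}\le\Gamma\le n^{5/8}$ | $\Gamma$ |
| $n^{5/8}\le\Gamma\le n$ | at least $n^{7/12}$ |

Hence the best fixed budget is $n^{4/7}$. It beats the box, the cross-polytope, and the budget $\sqrt n$ by powers of $n$. We also show that general linear images are needed: for the rotated sets of [3] with $\Gamma\le\sqrt n$, the detour through John's ellipsoid is optimal in the worst case, up to logarithmic factors.

For the upper bound, we stretch a largest inscribed cross-polytope in the directions where $K$ is long. A budget $\Gamma>1$ creates a difficulty, because a sparse deviation may point exactly in a stretched direction. We avoid this with a sparse matrix whose inverse contains a Hadamard transform. This matrix adapts the clock construction of quantum complexity theory, as used in [9].

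The lower bounds use Gluskin's random polytopes [8]. The use of small singular values goes back to [14], and the use of sparse coefficient matrices to [15]. We combine the two through a comparison of expected determinants.

### 1.2 Structure of the Paper

Section 2 defines the problem and lists the standard estimates we use. Section 3 contains the upper bound. Section 4 proves the lower bounds and determines the best budget. Section 5 treats rotated sets, and Section 6 lists open questions. The technical lemmas are proved in the Appendix.

## 2 Notation

A *body* is a compact convex set $K=-K\subset\mathbb R^n$ with non-empty interior. Its norm is $\|\cdot\|_K$ and its polar is $K^\circ$. We write $B_p$ for the unit ball of the $p$-norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The columns of a matrix $V$ are $v_i$, and $V_S$ consists of the columns indexed by $S$. For $\Gamma\in[1,n]$, let
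$$\mathcal U_\Gamma=\{x:\|x\|_\infty\le1,\ \|x\|_1\le\Gamma\}.$$
The approximation problem is
$$\rho(K,\Gamma)=\min\{d:\ W\mathcal U_\Gamma\subset K\subset d\,W\mathcal U_\Gamma\text{ for some }W\in\mathbb R^{n\times n}\},\tag{AP}$$
and $\rho_n(\Gamma)=\sup_K\rho(K,\Gamma)$. The *rotated* sets of [3] are those for which $W$ has orthogonal columns. The robust counterpart has the same form for every $W$. Since $\mathcal U_{\lfloor\Gamma\rfloor}\subset\mathcal U_\Gamma\subset2\,\mathcal U_{\lfloor\Gamma\rfloor}$, we take $\Gamma$ to be an integer in the proofs.

Throughout, $n$ is large and $\ell=\ln n$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le C\ell^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$.

We use three standard inequalities. Here $\varepsilon,\varepsilon'$ are independent uniform sign vectors.

* **(P1)** [17, Ch. 6] If $\xi$ is a uniform sign vector or a standard Gaussian vector, $X$ is a matrix, and $u\ge1$, then $\|X\xi\|_2\le C(\|X\|_F+\sqrt u\|X\|)$ with probability at least $1-2e^{-u}$.
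* **(P2)** [16, Ch. 4] For $n\times n$ matrices, $\mathbb E\|\sum\varepsilon_iX_i\|\le C\sqrt\ell\max\{\|\sum X_iX_i^T\|,\|\sum X_i^TX_i\|\}^{1/2}$.
* **(P3)** [5, Ch. 8] $\mathbb E\|\sum_{i\ne j}\varepsilon_i\varepsilon_jX_{ij}\|\le4\,\mathbb E\|\sum_{i\ne j}\varepsilon_i\varepsilon'_jX_{ij}\|$.

## 3 Ratio Approximation

**Theorem 3.1.** *For every body $K\subset\mathbb R^n$ and every $\Gamma\in[1,n]$,*
$$\rho(K,\Gamma)\lesssim\max\{\Gamma,\ n^{2/3}\Gamma^{-1/6}\}.$$

*Proof.* By Lemma A.1, we may assume that there is a positive definite $P$ with
$$B_1\subset K\subset P^{1/2}B_2,\qquad P_{ii}\lesssim1,\qquad\|Py\|_K\lesssim\sqrt n\,\|y\|_2\quad\text{for all }y.$$
For $L\ge1$, let $\Pi$ be the spectral projection of $P$ for the eigenvalues above $L$. Take $Z,H$ from Lemma A.2 and the diagonal sign matrix $D$ from Lemma A.3. Put $M=DHZ^{-1}D-I$. These lemmas give $\|Z^{-1}\|\lesssim1$, $\|M\|\lesssim1$, $\|Zs\|_1\le3\|s\|_1$ for all $s$, and the following, with implied factors independent of $L$:

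* (a) $\|\Pi M\Pi\|\lesssim L^{-1/2}$.
* (b) Every row of $Z^{-1}DP^{1/2}$ has Euclidean norm $\lesssim1$.
* (c) $\|\Pi DHs\|_2\lesssim\sqrt{\Gamma/L}+\Gamma/\sqrt n$ for all $s\in\mathcal U_\Gamma$.

Choose $L=\ell^C(n/\Gamma)^{1/3}$, with $C$ so large that $\|\Pi M\Pi\|\le1/2$. Define
$$\Delta=\Pi(I-LP^{-1}),\qquad W=DZ+\tfrac1LP\Delta DH .$$
Then $\Delta=\Pi\Delta\Pi$ and $\|\Delta\|\le1$. For $s\in\mathcal U_\Gamma$, property (c) gives
$$\|Ws\|_K\lesssim\Gamma+\frac{\sqrt n}L\Big(\sqrt{\Gamma/L}+\frac\Gamma{\sqrt n}\Big)\lesssim\Gamma.\tag{1}$$

For the other inclusion, let $T=I+P\Delta/L$. On an eigenvector of $P$ with eigenvalue $p$, it acts as $\max\{1,p/L\}$. Hence
$$T\Delta=T-I,\qquad\|T^{-1}\|\le1,\qquad\|T^{-1}P^{1/2}\|\le\sqrt L.$$
Since $DH=(I+M)DZ$, we have $W=T(I+\Delta M)DZ$. As $\|\Delta M\Pi\|\le1/2$, the Woodbury formula yields
$$(I+\Delta M)^{-1}=I-\Pi Y,\qquad Y=(I+\Delta M\Pi)^{-1}\Delta M,\qquad\|Y\|\lesssim1 .$$

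Write $x\in K$ as $P^{1/2}u$ with $\|u\|_2\le1$. Then $\|T^{-1}x\|_2\le\sqrt L$, and
$$W^{-1}x=Z^{-1}D(I-\Pi Y)T^{-1}x=Z^{-1}DP^{1/2}\big(T^{-1}u-P^{-1/2}\Pi YT^{-1}x\big).$$
The first expression shows $\|W^{-1}x\|_2\lesssim\sqrt L$, so $\|W^{-1}x\|_1\lesssim\sqrt{nL}$. In the second, the bracket has Euclidean norm $\lesssim1$, because $\|P^{-1/2}\Pi\|\le L^{-1/2}$. Thus (b) gives $\|W^{-1}x\|_\infty\lesssim1$. Together,
$$\|W^{-1}x\|_{\mathcal U_\Gamma}\lesssim\max\{1,\sqrt{nL}/\Gamma\}.$$
Multiplying this bound by (1) proves the theorem. □

## 4 The Best Budget

Let $N=C_0n$ for a large integer constant $C_0$. Let $G\in\mathbb R^{n\times N}$ have independent $\mathcal N(0,1/n)$ entries, and put $\mathcal G=\operatorname{conv}\{\pm g_1,\dots,\pm g_N\}$. The following standard facts hold with probability tending to one (see [17, Ch. 4 and 11]).

* **(G1)** $\|G\|\le C$, and $\frac1N\|G^Tf\|_1\ge c\|f\|_2/\sqrt n$ for all $f$.
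* **(G2)** $\|G_J^TG_J-I\|\le C\sqrt{|J|\ell/n}$ whenever $|J|\le n/\ell$. In particular, $\|g_j\|_2^2\le2$, and $|\langle g_i,g_j\rangle|\le C\sqrt{\ell/n}$ for $i\ne j$.

We fix a matrix $G$ that satisfies (G1), (G2), and the conclusion of Lemma A.5. If a matrix $F$ has rows $f_i$, then (G1) implies
$$\sum_i\|f_i\|_2\le C\sqrt n\max_j\|Fg_j\|_1,\qquad\max_i\|f_i\|_2\le C\sqrt n\max_j\|Fg_j\|_\infty.\tag{2}$$

We first show that a basis which is short in the norm of $\mathcal G$ must have a large inverse.

**Lemma 4.1.** *Let $V\in\mathbb R^{n\times n}$ be invertible, with at least $n/2$ singular values at most $1$. If $\sum_i\|v_i\|_{\mathcal G}^2\le nb^2$ with $b\ge1$, then $\|V^{-1}\|_F\gtrsim n^{2/3}b^{-1/3}$.*

*Proof.* If $\ell^6(b^2/n)^{2/3}>1$, the trivial bound $\|V^{-1}\|_F^2\ge n/2$ suffices. Otherwise, round this number up to a multiple $t\le1$ of $1/n$, which at most doubles it. Put
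$$k=n\sqrt t,\qquad\lambda=nt/\ell,\qquad\delta=1/50.$$
It suffices to prove $t\|V^{-1}\|_F^2\ge ck$.

*Step 1: regularization.* Choose $R\in\lambda\operatorname{conv}\{g_jg_j^T\}$ to maximize $\det(VV^T+R)$. Let $X_0=VV^T+R$ and $m=\operatorname{tr}(X_0^{-1}R)\le n$. First-order optimality gives
$$g_j^TX_0^{-1}g_j\le m/\lambda\le L:=(m+k)/\lambda\qquad\text{for all }j.$$
Note that $\ell/\sqrt t\le L\le2n\ell$.

*Step 2: random rounding.* Write $v_i=Ga_i$ with $\|a_i\|_1=\|v_i\|_{\mathcal G}$, and let $b_i=\max\{b,\|a_i\|_1\}$. Then $b_i\le n$ and $\sum b_i^2\le2nb^2$. Choose a multiple $h_i$ of $n^{-5}$ between $\delta/(2Lb_i)$ and $\delta/(Lb_i)$.

Round the entries of $a_i$ towards zero to multiples of $h_i$, and call the remainder $r_i$. By greedy merging, split the coordinates into at most $2b_i/h_i+1$ groups, on each of which $r_i$ has $1$-norm at most $h_i$. Independently in each group and each column, select at most one coordinate, choosing $j$ with probability $|r_{ij}|/h_i$. Add $h_i\operatorname{sign}(r_{ij})$ to the selected entry of the rounded vector.

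The resulting vector $\tilde a_i$ has mean $a_i$ and covariance at most $h_i\operatorname{diag}(|r_i|)$. In every outcome, it has at most $4b_i/h_i$ non-zero entries, and $\|\tilde a_i-a_i\|_2^2\le12h_ib_i\le1/L$.

Let $\tilde V=G\tilde A$, and let $\Sigma_i$ be the covariance of its $i$-th column. Then
$$\operatorname{tr}(X_0^{-1}\Sigma_i)\le h_ib_iL\le\delta,\qquad\|\Sigma_i\|\le Ch_i^2\le t.\tag{3}$$
Moreover, $\|\tilde V-V\|_F^2\le Cn/L\le n/4$. Hence $\tilde V$ always has at least $n/4$ singular values at most $2$.

Put $q=\lceil(m+k)/\ell^2\rceil$, which lies in $[\sqrt n,n]$. Since $kt\ge\ell^9b^2$, the number of non-zero entries of $\tilde A$ is at most
$$800nb^2L=800b^2\ell(m+k)/t\le q^2/\ell^2.$$
So Lemma A.5 applies to every outcome.

*Step 3: an inequality for every outcome.* Let $\tilde X=\tilde V\tilde V^T+tI$ and $\kappa=q+t\operatorname{tr}\tilde X^{-1}$. Lemma A.5(b) gives $\kappa\ge ck$. By Lemma A.5(a), $g_j^T\tilde X^{-1}g_j\le C\kappa/(nt)$ for all but $q$ indices. The exceptional indices contribute to $R$ a matrix of rank at most $q$ and norm at most $2\lambda$. Therefore
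$$\ln\det(\tilde X+2R)\le\ln\det\tilde X+Cq\ell+C\kappa/\ell .$$
Since $\ln(1+x)\ge x/2$ on $[0,1]$, we also have
$$\ln\det(\tilde X+tI)\ge\ln\det\tilde X+(\kappa-q)/2.$$
Combining the two and using monotonicity of the determinant, we obtain
$$\det(\tilde V\tilde V^T+2R)\le e^{-ck+Cq\ell}\det(\tilde V\tilde V^T+R+2tI).\tag{4}$$

*Step 4: expectations.* By Lemma A.4, the left side of (4) has expectation at least $\det(X_0+R)\ge e^{m/2}\det X_0$. For the right side, apply Lemma A.4 with $R+2tI$ in place of $R$. Using (3), $4e\delta\le1/4$, and $\operatorname{tr}X_0^{-1}\le\|V^{-1}\|_F^2$, we get
$$\mathbb E\det(\tilde V\tilde V^T+R+2tI)\le\exp\big(m/4+Ct\|V^{-1}\|_F^2\big)\det X_0 .$$
Hence $m/4+ck\le Ct\|V^{-1}\|_F^2+Cq\ell$. The term $q\ell=O((m+k)/\ell)$ is absorbed by the left side, and the claim follows. □

**Lemma 4.2.** *Let $V$ be invertible, and let $f_i$ be the rows of $V^{-1}$. Assume that $\|V\varepsilon\|_{\mathcal G}\le n$ for all sign vectors $\varepsilon$, and that $\|V^{-1}g_j\|_1\le d$ for all $j$. Put $w_i=\sqrt n\|f_i\|_2/d$. Then*
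$$\sum_iw_i\le Cn,\qquad\sum_i\|f_i\|_2^2/w_i\le Cd^2.\tag{5}$$
*If $\sum_iw_i\|v_i\|_{\mathcal G}^2\le nb^2$ with $b\ge1$, then $d\gtrsim n^{2/3}b^{-1/3}$.*

*Proof.* Both bounds in (5) follow from (2). Let $O$ be the orthogonal factor in the polar decomposition of $V$. The singular values of $V$ sum to
$$\operatorname{tr}(O^TV)=\mathbb E\langle O\varepsilon,V\varepsilon\rangle\le n\,\mathbb E\max_j|\langle O\varepsilon,g_j\rangle|\le Cn\sqrt\ell .$$
So at most $n/4$ of them exceed $C\sqrt\ell$. Likewise, at most $n/4$ weights exceed $C$. Thus $V\operatorname{diag}(\sqrt{w_i})/(C\sqrt\ell)$ satisfies the assumptions of Lemma 4.1. By (5), its inverse has Frobenius norm $\lesssim d$. □

Let $W$ be optimal in (AP) for $\mathcal G$, and put $d=\rho(\mathcal G,\Gamma)$ and $V=\Gamma W$. Then, for all $s$ and $j$,
$$\|Vs\|_{\mathcal G}\le\max\{\Gamma\|s\|_\infty,\|s\|_1\},\qquad\|V^{-1}g_j\|_1\le d,\qquad\|V^{-1}g_j\|_\infty\le d/\Gamma.\tag{6}$$
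So (5) holds, and (2) also gives $w_i\le Cn/\Gamma$.

**Lemma 4.3.** *We have $\rho(\mathcal G,\Gamma)\gtrsim n^{2/3}\Gamma^{-1/6}$ and $\rho(\mathcal G^\circ,\Gamma)\gtrsim(n\Gamma)^{1/3}$.*

*Proof.* Take $V$ as in (6). By duality, there are $y_i$ with $\|G^Ty_i\|_\infty=\|v_i\|_{\mathcal G}$ and $\langle y_i,v_i\rangle=\|v_i\|_{\mathcal G}^2$. For $|S|\le\Gamma$,
$$\sum_{i\in S}\|v_i\|_{\mathcal G}^2=\mathbb E\Big\langle\sum_{i\in S}\varepsilon_iy_i,\sum_{i\in S}\varepsilon_iv_i\Big\rangle\le\Gamma\,\mathbb E\Big\|\sum_{i\in S}\varepsilon_iG^Ty_i\Big\|_\infty\le C\Gamma\sqrt\ell\Big(\sum_{i\in S}\|v_i\|_{\mathcal G}^2\Big)^{1/2}.$$
Hence the sum is at most $C\ell\Gamma^2$. The vector $\Gamma w/(Cn)$ is a convex combination of indicator vectors of such sets $S$, so $\sum w_i\|v_i\|_{\mathcal G}^2\le Cn\ell\Gamma$. Lemma 4.2 with $b=C\sqrt{\ell\Gamma}$ gives the first bound.

Now let $d=\rho(\mathcal G^\circ,\Gamma)$. By polarity, $W\mathcal U_\Gamma^\circ\subset\mathcal G\subset dW\mathcal U_\Gamma^\circ$ for some $W$. We have
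$$\mathcal U_\Gamma^\circ=\operatorname{conv}(B_1\cup\Gamma^{-1}B_\infty)\subset(n/\Gamma)B_1.$$
Thus $V=(n/\Gamma)W$ satisfies
$$\|v_i\|_{\mathcal G}\le n/\Gamma,\qquad\|V\varepsilon\|_{\mathcal G}\le n,\qquad\|V^{-1}g_j\|_1\le d.\tag{7}$$
Lemma 4.2 with $b=Cn/\Gamma$ gives the second bound. □

The next lemma shows that the term $\Gamma$ in Theorem 3.1 is also necessary, as long as $\Gamma\le n^{5/8}$.

**Lemma 4.4.** *We have $\rho(\mathcal G,\Gamma)\ge\ell^{-3}\min\{\Gamma,\ n^{5/6}\Gamma^{-1/3}\}$.*

*Proof.* Assume that $d=\rho(\mathcal G,\Gamma)$ is smaller, and take $V$ as in (6). Let $F$ have rows $f_i/\sqrt{w_i}$, so that $\|F\|_F^2\le Cd^2$.

For an index set $J$, let $\Pi$ be the orthogonal projection onto the span of the columns of $G_J$. Start with $J=\emptyset$, and add an index $j$ as long as one satisfies
$$\|F(I-\Pi)g_j\|_2^2>\tau:=n/(\Gamma\ell^2).$$
Each step lowers $\|F(I-\Pi)\|_F^2$ by at least $\tau/2$. The final size $m=|J|$ is therefore at most $Cd^2/\tau$. By the assumption on $d$,
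$$m\le Cn\ell^{-4},\qquad md\,n^{-3/2}\le C\ell^{-7}.$$

Define $f_i'=(I-\Pi)f_i$ and
$$u_i=1+w_i+\frac n{md}\|G_J^Tf_i\|_1,$$
omitting the last term if $m=0$. By (5) and (6), $\sum u_i\le Cn$ and $u_i\le Cn/\Gamma$.

For $j\notin J$, we have $\langle\Pi f_i,g_j\rangle=(G_J^Tf_i)^T(G_J^TG_J)^{-1}G_J^Tg_j$. By (G2), the inverse differs from $I$ by at most $C\sqrt{m\ell/n}$ in norm. Hence
$$|\langle\Pi f_i,g_j\rangle|\le C\|G_J^Tf_i\|_1\sqrt{\ell/n}+C\|f_i\|_2\,\frac{m\ell}n\le Cu_i\ell\,\frac{md}{n^{3/2}}\le Cu_i\ell^{-6}.$$
Also $|\langle f_i,g_j\rangle|\le d/\Gamma\le\ell^{-3}$, and $\langle f_i',g_j\rangle=0$ for $j\in J$. So $|\langle f_i',g_j\rangle|\le Cu_i\ell^{-3}$ for all $i,j$.

Let $s_i\in\{0,\pm1\}$ be independent and symmetric with $\mathbb P(s_i\ne0)=c\Gamma u_i/n$. Put $y=\sum_is_if_i'/u_i$. Then
$$\mathbb E\langle y,Vs\rangle=\frac{c\Gamma}n\operatorname{tr}\big(V^{-1}(I-\Pi)V\big)=\frac{c\Gamma}n(n-m)\ge\frac{c\Gamma}2.$$
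On the other hand, each $\langle y,g_j\rangle$ is a sum of independent centered terms bounded by $C\ell^{-3}$. Its variance is at most $\Gamma\tau/n=\ell^{-2}$. Bernstein's inequality and a union bound give $\mathbb E\|G^Ty\|_\infty^2\le C/\ell$. By (6), $\mathbb E\|Vs\|_{\mathcal G}^2\le C\Gamma^2$. The Cauchy–Schwarz inequality now gives $\mathbb E\langle y,Vs\rangle\le C\Gamma/\sqrt\ell$, a contradiction. □

**Theorem 4.5.** *The worst-case ratio satisfies*
$$\begin{aligned}\rho_n(\Gamma)&\approx\max\{\Gamma,\ n^{2/3}\Gamma^{-1/6}\}&&\text{for }1\le\Gamma\le n^{5/8},\\ \rho_n(\Gamma)&\gtrsim\max\{n^{5/6}\Gamma^{-1/3},\ (n\Gamma)^{1/3}\}\ge n^{7/12}&&\text{for }n^{5/8}\le\Gamma\le n.\end{aligned}$$
*In particular, $\min_\Gamma\rho_n(\Gamma)\approx n^{4/7}$, and every minimizer satisfies $\Gamma\approx n^{4/7}$.*

*Proof.* Combine Theorem 3.1 with Lemmas 4.3 and 4.4. The minimum in Lemma 4.4 equals $\Gamma$ exactly when $\Gamma\le n^{5/8}$. The two terms in the first line meet at $\Gamma=n^{4/7}$. The two terms in the second line have geometric mean $n^{7/12}$, and $7/12>4/7$. □

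The budget $\sqrt n$, which is best for ellipsoids, thus has worst-case ratio $\approx n^{7/12}$. At $\Gamma=1$ and $\Gamma=n$, the lower bounds match the upper bound of [7] up to logarithmic factors.

## 5 Rotated Bounded Uncertainty Sets

Let $\rho_n^{\rm rot}(\Gamma)$ be the worst-case ratio when $W$ in (AP) must have orthogonal columns.

**Theorem 5.1.** *For all $\Gamma\in[1,n]$,*
$$\rho_n^{\rm rot}(\Gamma)\gtrsim\max\{\Gamma,\ n/\sqrt\Gamma\}\ge n^{2/3}.$$
*For $\Gamma\le\sqrt n$, we have $\rho_n^{\rm rot}(\Gamma)\approx n/\sqrt\Gamma$.*

*Proof.* For $\Gamma\le\sqrt n$, we have $(\Gamma/\sqrt n)B_2\subset\mathcal U_\Gamma\subset\sqrt\Gamma B_2$. Aligning the set with the axes of John's ellipsoid, as in [3], gives the ratio $n/\sqrt\Gamma$.

For the lower bounds, we use the $M^*$ bound [17, Ch. 9]: a body of Gaussian width $w$ has a central section of dimension at least $n/2$ and radius at most $Cw/\sqrt n$. The width of $\mathcal G$ is $O(\sqrt\ell)$. So there is a subspace $E$ of dimension at least $n/2$ on which $\|x\|_2\lesssim\|x\|_{\mathcal G}/\sqrt n$.

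Let $T_\theta$ fix $E$ and multiply $E^\perp$ by $\theta$. Put $d=\rho_n^{\rm rot}(\Gamma)$, and let $W_\theta$ have orthogonal columns and achieve ratio $d$ for $T_\theta\mathcal G$. The matrices $\Gamma T_\theta^{-1}W_\theta$ satisfy (6). As $\theta\to\infty$, a subsequence therefore converges to an invertible $V$ satisfying (6). The projections of its columns onto $E^\perp$ are pairwise orthogonal, so at least $n/2$ columns lie in $E$.

For a set $S$ of at most $\Gamma$ such columns,
$$\sum_{i\in S}\|v_i\|_2^2=\mathbb E\Big\|\sum_{i\in S}\varepsilon_iv_i\Big\|_2^2\lesssim\Gamma^2/n.$$
Covering these columns by at most $2n/\Gamma$ such sets shows that at least $n/4$ of them have $\|v_i\|_2\lesssim\sqrt{\Gamma/n}$. Since $\|f_i\|_2\ge1/\|v_i\|_2$, inequality (2) yields $d\gtrsim n/\sqrt\Gamma$.

Finally, apply the same limit argument to the bodies $(T_\theta\mathcal G)^\circ$, noting that $W_\theta^{-T}$ also has orthogonal columns. We obtain a matrix $V$ satisfying (7) with at least $n/2$ columns in $E$. These have $\|v_i\|_2\lesssim\sqrt n/\Gamma$, and (2) yields $d\gtrsim\Gamma$. □

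## 6 Conclusions

Up to logarithmic factors, the budget $n^{4/7}$ approximates every symmetric convex body within ratio $n^{4/7}$, and no fixed budget does better. This requires non-orthogonal axes.

Several questions remain open. What is the order of $\rho_n(\Gamma)$ for budgets between $n^{5/8}$ and $n$? How much is gained if the budget may depend on the body? Our lower bounds do not cover that case, since they use both $\mathcal G$ and $\mathcal G^\circ$. Our construction starts from a cross-polytope of maximum volume, and we make no claim about running time. Can the same ratio be reached in polynomial time?

## References

[1] D. Bertsimas, D. Pachamanova, and M. Sim. Robust linear optimization under general norms. *Oper. Res. Lett.*, 32:510–516, 2004.

[2] D. Bertsimas and M. Sim. The price of robustness. *Oper. Res.*, 52:35–53, 2004.

[3] A. Chassein. Approximation of ellipsoids using bounded uncertainty sets. Preprint, Technische Universität Kaiserslautern.

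[4] J. Fairbrother, M. Goerigk, and Q. Zeng. Constructing data-driven budgeted uncertainty sets for robust optimization. arXiv:2610.37537, 2026.

[5] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[6] O. Friedland. A 5/8 lower bound on the Banach–Mazur distance to the cross-polytope. arXiv:2608.17743, 2026.

[7] O. Friedland, A. Naor, and P. Youssef. On the Banach–Mazur radius of $\ell_\infty^n$. arXiv:2608.21112, 2026.

[8] E. D. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.*, 15, 1981.

[9] A. W. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.*, 103:150502, 2009.

[10] F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*. Interscience, 1948.

[11] F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 67, 2014.

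[12] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II. *Ann. of Math.*, 182, 2015.

[13] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

[14] S. J. Szarek. Spaces with large distance to $\ell_\infty^n$ and random matrices. *Amer. J. Math.*, 112, 1990.

[15] K. Tikhomirov. On the Banach–Mazur distance to the cross-polytope. *Adv. Math.*, 345, 2019.

[16] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

The passage from bounded minors to an enclosing ellipsoid in the first lemma follows the idea of [13].

**Lemma A.1.** *Let $\phi=2e^2(1+\ell)^2$. Every body has an invertible linear image $K$ for which some positive definite $P$ satisfies*
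$$B_1\subset K\subset P^{1/2}B_2,\qquad P_{ii}\le\phi\ \text{ for all }i,\qquad PB_2\subset\sqrt{n\phi}\,K.$$

*Proof.* Map $n$ points of the body with maximum determinant to the standard unit vectors. Then $B_1\subset K$. Every minor of a matrix with columns in $K$ has absolute value at most $1$, as one sees by completing the columns with unit vectors.

Let $\mathcal Q=\operatorname{conv}\{xx^T:x\in K\}$. For $Q\in\mathcal Q$, the Cauchy–Binet formula bounds each principal minor of order $m$ by $1/m!$. Comparing support functions gives $Q^{1/2}B_2\subset K$.

Minimize the convex function $\max_i(X^{-1})_{ii}+\frac1n\operatorname{tr}X^{-1}$ over positive definite $X$ with $\max_{Q\in\mathcal Q}\operatorname{tr}(QX)\le1$. The minimum $\mu$ is attained, say at $X=P^{-1}$, and $K\subset P^{1/2}B_2$. The Karush–Kuhn–Tucker conditions give $Q\in\mathcal Q$ and a diagonal $\Omega\succeq I/n$ such that
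$$\operatorname{tr}\Omega=2,\qquad\operatorname{tr}(\Omega P)=\mu,\qquad\operatorname{tr}(QP^{-1})=1,$$
and $P\Omega P$ is a multiple of $Q$. The trace identities force $P\Omega P=\mu Q$.

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\Omega^{1/2}Q\Omega^{1/2}$. Its principal minors of order $m$ sum to at most $2^m/(m!)^2$, and this sum is at least $\nu_m^m$. Hence $\nu_m\le2e^2/m^2$. Since $(\Omega^{1/2}P\Omega^{1/2})^2=\mu\,\Omega^{1/2}Q\Omega^{1/2}$, we have $\mu=\sqrt\mu\sum_m\sqrt{\nu_m}$. Thus $P_{ii}\le\mu\le\phi$. Finally, $P^2\preceq nP\Omega P\preceq n\phi Q$ gives the last inclusion. □

**Lemma A.2.** *There are $Z,H\in\mathbb R^{n\times n}$ such that every column of $Z$ has $1$-norm at most $3$,*
$$\|Z^{-1}\|\le C\ell,\qquad\|H\|\le4,\qquad|H_{ij}|\le C\sqrt{\ell/n},$$
*and all diagonal entries of $HZ^{-1}$ equal $1$.*

*Proof.* Let $r$ be maximal with $m=2r2^r\le n$, so that $n\le4m$. View $\mathbb R^m$ as $2r$ cyclically ordered layers, each a copy of $(\mathbb R^2)^{\otimes r}$. Let $O$ move layer $j$ to layer $j+1$ while applying
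$$\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$$
to tensor factor $j\bmod r$. Change the sign of one of these $2r$ maps.

Then $O$ is orthogonal, its columns have $1$-norm $\sqrt2$, and $O^{2r}=-I$. The entries of $O^r$ are $0$ or $\pm2^{-r/2}$, and $O^j$ has zero diagonal for $0<|j|\le r$. For $Z_0=I-O$ and $H_0=2O^{-r}$, we obtain
$$Z_0^{-1}=\frac12\sum_{j=0}^{2r-1}O^j,\qquad H_0Z_0^{-1}=\sum_{j=-r}^{r-1}O^j .$$
The last matrix has unit diagonal.

Let the columns of $E\in\mathbb R^{m\times(n-m)}$ be standard unit vectors, each used at most three times. Set
$$Z=\begin{pmatrix}Z_0&-E\\0&I\end{pmatrix},\qquad H=\begin{pmatrix}H_0&0\\E^TH_0&0\end{pmatrix}.$$
The diagonal blocks of $HZ^{-1}$ are $H_0Z_0^{-1}$ and $E^TH_0Z_0^{-1}E$, and both have unit diagonal. The remaining bounds follow from $\|E\|\le\sqrt3$, $\|Z_0^{-1}\|\le r\le C\ell$, and $2^r\ge n/(8r)$. □

**Lemma A.3.** *Let $P,Z,H$ be as above, let $L\ge1$, and let $\Pi$ be the spectral projection of $P$ for the eigenvalues above $L$. Some diagonal sign matrix $D$ satisfies properties (a)–(c) in the proof of Theorem 3.1.*

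*Proof.* Take $D=\operatorname{diag}(\varepsilon)$ at random. We show that each property holds with probability at least $3/4$. Since $\Pi\preceq P/L$, the columns $\pi_i$ of $\Pi$ satisfy $\|\pi_i\|_2^2\le\phi/L$.

(a) The matrix $M_0=HZ^{-1}-I$ has zero diagonal and norm $\lesssim1$. By (P3), it suffices to bound
$$\mathbb E\Big\|\sum_i\varepsilon_i\pi_iy_i^T\Big\|,\qquad\text{where }y_i=\sum_j\varepsilon'_j(M_0)_{ij}\pi_j .$$
Conditionally on $\varepsilon'$, (P2) gives the bound $C\sqrt\ell\,(\max_i\|y_i\|_2+\|M_0\|\sqrt{\phi/L})$. By (P1), $\mathbb E\max_i\|y_i\|_2\lesssim L^{-1/2}$. Markov's inequality gives (a).

(b) Row $i$ is $\sum_j\varepsilon_j(Z^{-1})_{ij}P^{1/2}e_j$. The squared norms of the summands add up to at most $\phi\|Z^{-1}\|^2$. Apply (P1) and a union bound.

(c) We use chaining with Maurey's sampling argument, as in [11]. Put $|z|=\|Hz\|_\infty$ and $\theta=\Gamma\max|H_{ij}|\lesssim\Gamma/\sqrt n$. Each $s\in\mathcal U_\Gamma$ is the mean of a random vector with values in $\{0,\pm\Gamma e_i\}$. By Hoeffding's inequality, some average of $t$ such values is within $|\cdot|$-distance $C\theta\sqrt{\ell/t}$ of $s$. Hence $\mathcal U_\Gamma$ contains a $C\theta\sqrt{\ell/t}$-net $\mathcal N_t$ of size at most $(2n+1)^t$. We use $t=1,2,4,\dots,t^*$, where $n\le t^*<2n$.

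We have $\Pi DHz=X\varepsilon$ with $X=\Pi\operatorname{diag}(Hz)$. For $z\in2\,\mathcal U_\Gamma$,
$$\|X\|_F\le8\sqrt{\phi\Gamma/L},\qquad\|X\|\le|z|.$$
Apply (P1) with $u=Ct\ell$ and take a union bound. With probability at least $3/4$,
$$\|\Pi DHz\|_2\lesssim\sqrt{\Gamma/L}+\sqrt t\,|z|$$
for all $t$ and all $z\in\mathcal N_t-\mathcal N_{t/2}$, where $\mathcal N_{1/2}=\{0\}$.

Let $s_t\in\mathcal N_t$ be closest to $s$, and let $s_{1/2}=0$. Each of the $O(\ell)$ differences $s_t-s_{t/2}$ contributes $\lesssim\sqrt{\Gamma/L}+\theta$. The remainder contributes at most $\sqrt n\,|s-s_{t^*}|\lesssim\theta$. □

The expansion in the next proof is the one behind the mixed characteristic polynomials of [12].

**Lemma A.4.** *Let $\tilde V\in\mathbb R^{n\times n}$ have mean $V$ and independent columns with covariances $\Sigma_i$. Let $R\succeq0$, and let $X=VV^T+R$ be invertible. Then $\mathbb E\det(\tilde V\tilde V^T+R)\ge\det X$. If $\operatorname{tr}(X^{-1}\Sigma_i)\le\delta$ and $\|\Sigma_i\|\le\nu$ for all $i$, where $0<\delta\le1/(8e)$, then*
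$$\mathbb E\det(\tilde V\tilde V^T+R)\le\exp\big(4e\delta\operatorname{tr}(X^{-1}R)+4e\nu\operatorname{tr}X^{-1}\big)\det X .$$

*Proof.* Put
$$\alpha_j=1-v_j^TX^{-1}v_j,\qquad p_{ji}=v_j^TX^{-1}\Sigma_iX^{-1}v_j,\qquad\beta_j=\max_ip_{ji}.$$
Since $VV^T\preceq X$, the assumptions give
$$\sum_j\alpha_j=\operatorname{tr}(X^{-1}R),\qquad\sum_jp_{ji}\le\delta,\qquad\sum_j\beta_j\le\nu\operatorname{tr}X^{-1}.$$
Now change coordinates by $X^{-1/2}$, so that $X=I$. This preserves $\alpha_j$ and $p_{ji}$.

We have $\det(Y+uu^T)=(1+\partial_{uu^T})\det Y$, where $\partial$ is the directional derivative. By independence, the expectation equals
$$\prod_i\big(1+\partial_{v_iv_i^T}+\partial_{\Sigma_i}\big)\det(R)=\sum_{S}\tau_S .$$
Here $S$ runs over the subsets of $\{1,\dots,n\}$, and $\tau_S$ is the coefficient of $\prod_{i\in S}y_i$ in $\det(I-V_SV_S^T+\sum_{i\in S}y_i\Sigma_i)$. By Cauchy–Binet, this polynomial has non-negative coefficients. As $\tau_\emptyset=1$, the lower bound follows.

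For the upper bound, evaluate at $y_i=1/\delta$ and put $\Sigma=\delta^{-1}\sum_{i\in S}\Sigma_i$. Using $\operatorname{tr}\Sigma\le|S|$, Hadamard's inequality, and $(I+\Sigma)^{-1}\succeq I-\Sigma$, we get
$$\tau_S\le\delta^{|S|}\det(I+\Sigma)\det\big(I-V_S^T(I+\Sigma)^{-1}V_S\big)\le\prod_{j\in S}\Big(e\delta\alpha_j+\sum_{i\in S}ep_{ji}\Big).$$
In the expanded product, each $j\in S$ either is a root, with weight $e\delta\alpha_j$, or has one outgoing arc $j\to i$, with weight $ep_{ji}$. Thus $\sum_S\tau_S$ is at most the total weight of all such directed graphs. This is at most the exponential of the total weight of the connected ones.

A connected graph on $m$ vertices is a tree directed towards some vertex $j$, where $j$ is either a root or has an arc to one of the $m$ vertices. There are at most $4^{m-1}$ shapes of rooted trees. For each shape, summing over the labels from the leaves inwards gives arc weight at most $(e\delta)^{m-1}$. So the connected graphs have total weight at most
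$$\sum_j\sum_{m\ge1}2^{1-m}e(\delta\alpha_j+m\beta_j)\le4e\sum_j(\delta\alpha_j+\beta_j).\qquad\square$$

Let $\mathcal A_q$ be the set of $N\times n$ matrices with at most $q^2/\ell^2$ non-zero entries, all of which are multiples of $n^{-5}$ in $[-2n,2n]$.

**Lemma A.5.** *With probability tending to one, $G$ has the following property. Let $q\in[\sqrt n,n]$ be an integer, $t\in\{1/n,2/n,\dots,1\}$, and $A\in\mathcal A_q$. Put*
$$X=GAA^TG^T+tI,\qquad\kappa=q+t\operatorname{tr}X^{-1},\qquad\mu=\kappa/(nt).$$

*(a) All but at most $q$ indices $j$ satisfy $g_j^TX^{-1}g_j\le C\mu$.*

*(b) If $GA$ has at least $n/4$ singular values at most $2$, then $\kappa\ge cn\sqrt t$.*

*Proof.* Note that $\ln|\mathcal A_q|=O(q^2/\ell)$. Multiply each $A$ on the right by a fixed orthogonal matrix, so that its columns become orthogonal with norms $\sigma_1\le\dots\le\sigma_n$. This changes neither $X$ nor the singular values of $GA$.

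For a fixed matrix $Y$ with $N$ rows, write $X_Y=GYY^TG^T+tI$. If $Y'\in\mathbb R^{N\times q}$ satisfies $Y^TY'=0$, then $GY'$ is independent of $X_Y$. By (P1), with probability at least $1-2e^{-q^2}$,
$$\|X_Y^{-1/2}GY'\|_F^2\le\frac{Cq\|Y'\|^2}{nt}\big(t\operatorname{tr}X_Y^{-1}+q\big).\tag{8}$$
We require (8) for two kinds of pairs:

1. $Y'$ is a block of $q$ consecutive columns of $A$, and $Y$ consists of the other columns.
2. $Y$ consists of the columns of index above some $p$, and $Y'$ consists of the projections of $q$ distinct standard unit vectors onto the orthogonal complement of the range of $Y$.

For each $q$, there are $\exp(O(q^2/\ell+q\ell))$ cases. A union bound therefore gives (8) in all of them, for all $q$ and $t$.

Deleting $p$ columns of $A$ raises $t\operatorname{tr}X^{-1}$ by at most $p$. With $V=GA$, the positive semidefinite matrix $I-V^TX^{-1}V$ has trace $\kappa-q$. For a pair of the first kind with block $S$, its diagonal block is $(I+V_S^TX_Y^{-1}V_S)^{-1}$. If $S\subset\{1,\dots,p\}$, then (8) and Jensen's inequality show that this block has trace at least $q/(1+C\sigma_p^2\mu)$. Summing over $\lfloor p/q\rfloor$ disjoint blocks gives
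$$\kappa\ge\frac p{1+C\sigma_p^2\mu}\qquad\text{for }1\le p\le n.\tag{9}$$

(a) Let $p$ be the number of indices with $\sigma_i^2\le1/\mu$. By (9), $p\le C\kappa$. Let $Y$ consist of the remaining columns. Write $e_j=Yz_j+e_j'$ with $Y^Te_j'=0$, so that $\|z_j\|_2^2\le\mu$. Since $X\succeq X_Y$ and $\|X_Y^{-1/2}GY\|\le1$,
$$g_j^TX^{-1}g_j\le2\mu+2\|X_Y^{-1/2}Ge_j'\|_2^2 .$$
By (8), the last terms sum to at most $Cq(\kappa+p)/(nt)\le Cq\mu$ over any $q$ indices. This proves (a).

(b) We use Szarek's estimate [14]: with probability at least $1-Ce^{-cn^2}$, an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries has fewer than $n/8$ singular values below $c$. For each $A$, fix an $n$-dimensional subspace containing its range. By a union bound, the estimate holds for the restriction of $G$ to all of these subspaces.

Let $p=\lfloor n/16\rfloor$. By assumption, there is a subspace of dimension at least $3n/16$ on which $\|GAx\|_2\le2\|x\|_2$ and $\|Ax\|_2\ge\sigma_p\|x\|_2$. Szarek's estimate forces $\sigma_p\le C$. Now (9) gives $\kappa(1+\kappa/(nt))\ge cn$. Since $t\le1$, this implies $\kappa\ge cn\sqrt t$. □
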